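\documentclass{amsart}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{bm}
\usepackage[margin=1.25in]{geometry}

\newcommand{\EMD}{\mathrm{EMD}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bfm}{\mathbf m}
\newcommand{\bfn}{\mathbf n}
\newcommand{\bfe}{\mathbf e}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}
\newtheorem*{example}{Example}

\begin{document}

\title[A short proof for the expected value of EMD]{A short proof of the recursion for the expected value of the earth mover's distance}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
The earth mover's distance (EMD) between $d$ uniformly random probability distributions on $[n]=\{1,\dots,n\}$ has an expected value given by a recursion of Erickson (2021), which extends that of Bourn and Willenbring (2020) for $d=2$. We give a short, self-contained proof: the expected value is the average cost of a random word, and the recursion sorts the words by their last letter. The proof needs no generating functions, limits, or Monge arrays. The same argument yields all higher moments.
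\end{abstract}

\maketitle

\section{Introduction}
\label{s:intro}

We give a new proof of the main theorem of Erickson \cite[Theorem 7]{e21}, a recursion for the expected value of the earth mover's distance $\EMD_d$ between $d$ distributions. The case $d=2$ is due to Bourn and Willenbring \cite{bw}. The proof in \cite{e21} has two stages. The first identifies an optimal transport plan, by verifying that the cost array has the Monge property and then applying a theorem of Bein, Brucker, Park, and Pathak \cite{bein}. The second replaces distributions by integer compositions, builds a generating function by inclusion--exclusion, differentiates it, and extracts the asymptotics of its coefficients. Here the first stage becomes an application of the triangle inequality, and the second becomes the deletion of one letter from a word.

Section \ref{s:example} shows the idea in an example with two distributions. In Section \ref{s:EMDd} we define $\EMD_d$ and express it as the mean cost seen at a random point of the unit interval. The proof of this expression is left to Section \ref{s:proof}.

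In Section \ref{s:expval}, we generate the distributions themselves from random points of the same interval, and the main theorem (Theorem \ref{expval}) follows by looking at the rightmost point. Section \ref{s:further}, which is not needed for the proof, records a nonrecursive formula and a recursion for the higher moments.

The expected value has also been approached analytically. For $d=2$, Frohmader and Volkmer \cite{fv} compute it by integrating over cumulative distributions, and they separately solve the recursion of \cite{bw} to see that the answers agree. The work closest to ours is Erickson's sequel \cite{e25}. It shortens the verification of the Monge property, again applies \cite{bein}, and then uses beta distributions to obtain an integral formula for the expected value, as an alternative to the recursion.

The ingredients below are known, although we prove all that we use. Proposition \ref{quantile} appears within the proof of \cite[Proposition 3.6]{e25}. Our proof of it combines the classical solution for two distributions on a line (see \cite{vallender}) with the device of coupling each distribution to a common center. That device comes from Carlier and Ekeland \cite{ce}, and is developed for medians by Carlier, Chenchene, and Eichinger \cite{cce}. Sampling a simplex by cutting an interval at random is standard \cite[Chapter V]{devroye}, and comparing uniform points with one extra uniform point goes back to Bayes's ``billiard table'' \cite{bayes}. Our contribution is to combine these ideas into a direct derivation of the recursion, which we have not seen elsewhere.

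\section{EMD between 2 distributions: the idea in an example}
\label{s:example}

Picture a distribution on $[n]$ as the unit interval cut into $n$ consecutive pieces, whose lengths are the $n$ probabilities. If two distributions are drawn on the same interval, then each point $t$ receives a pair of piece numbers $(m_1,m_2)$, to which we assign the cost $|m_1-m_2|$.

\begin{example}
Take $\mu_1=(0.2,\,0.5,\,0.3)$, with cuts at $0.2$ and $0.7$, and $\mu_2=(0.4,\,0.1,\,0.5)$, with cuts at $0.4$ and $0.5$.

\medskip
\begin{center}
\begin{tabular}{c||c|c|c|c|c}
location of $t$ & $(0,0.2]$ & $(0.2,0.4]$ & $(0.4,0.5]$ & $(0.5,0.7]$ & $(0.7,1]$\\ \hline
$(m_1,m_2)$ & $(1,1)$ & $(2,1)$ & $(2,2)$ & $(2,3)$ & $(3,3)$\\ \hline
cost & $0$ & $1$ & $0$ & $1$ & $0$
\end{tabular}
\end{center}
\medskip

\noindent The mean cost over all $t$ is $0.4$, and by Proposition \ref{quantile} below this is the EMD.

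Now label each cut of $\mu_i$ with the letter $i$, and mark the point $t=0.6$ with a star. From left to right we read the word $1\,2\,2\,{\star}\,1$. The pair $(2,3)$ can be recovered from this word alone, since one $1$ and two $2$'s precede the star. The final letter plays no role, and deleting such a letter will be the recursive step.
\end{example}

\section{EMD between $d$ distributions}
\label{s:EMDd}

\subsection{Definitions and notation}

We use the definitions of \cite{e21}. Write $\mathcal P_n$ for the simplex of probability distributions on $[n]$. For a vector $\bfn=(n_1,\dots,n_d)$ of positive integers, put $|\bfn|:=n_1+\dots+n_d$, and equip
\[
\mathcal P_{\bfn}:=\mathcal P_{n_1}\times\dots\times\mathcal P_{n_d}
\]
with the uniform probability measure. We write $(n^d)$ for $(n,\dots,n)$, and $\bfe(i)$ for the $i^\text{th}$ standard basis vector.

The \textbf{cost} of a position $\bfm=(m_1,\dots,m_d)$ is
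\begin{equation}
\label{cost}
C(\bfm):=\min_{i\in[d]}\sum_{j=1}^d|m_j-m_i|=\min_{a\in\mathbb R}\sum_{j=1}^d|m_j-a|.
\end{equation}
The two minima agree because the last sum is a piecewise linear function of $a$, with corners only at the $m_i$, which tends to $+\infty$ in both directions.

\begin{definition}
For $\bmu=(\mu_1,\dots,\mu_d)\in\mathcal P_{\bfn}$, let $\mathcal J_{\bmu}$ be the set of probability distributions $J$ on $[n_1]\times\dots\times[n_d]$ whose $i^\text{th}$ marginal is $\mu_i$ for every $i$. The \textbf{generalized earth mover's distance} is
\[
\EMD_d(\bmu):=\min_{J\in\mathcal J_{\bmu}}\sum_{\bfm}C(\bfm)J(\bfm).
\]
Equivalently, it is the minimum of $\E\,C(X_1,\dots,X_d)$ over random vectors in which each $X_i$ has distribution $\mu_i$.
\end{definition}

\subsection{An optimal joint distribution}

The \textbf{cuts} of $\mu\in\mathcal P_n$ are the $n-1$ partial sums $\mu(1)+\dots+\mu(k)$ for $1\le k<n$, counted with multiplicity. For $t\in(0,1]$, the number of the piece containing $t$ is
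\begin{equation}
\label{Q}
Q_\mu(t):=1+\#\{\text{cuts of $\mu$ less than $t$}\}.
\end{equation}
This is the quantile function of $\mu$. It is nondecreasing, and it equals $k$ on an interval of length $\mu(k)$. Hence if $T$ is uniform on $(0,1]$, then $Q_\mu(T)$ has distribution $\mu$. The next proposition, proved in Section \ref{s:proof}, says that it is optimal to use the same $T$ for all $d$ distributions.

\begin{prop}
\label{quantile}
Let $T$ be uniform on $(0,1]$. For every fixed $\bmu\in\mathcal P_{\bfn}$,
\[
\EMD_d(\bmu)=\E\,C\big(Q_{\mu_1}(T),\dots,Q_{\mu_d}(T)\big).
\]
\end{prop}

\section{Expected value of $\EMD_d$}
\label{s:expval}

Let $\mathcal E_{\bfn}$ denote the expected value of $\EMD_d$ on $\mathcal P_{\bfn}$.

\subsection{A random word}

Let $\mathcal W_{\bfn}$ be the set of words consisting of one star and $n_i-1$ copies of the letter $i$, for each $i\in[d]$. These words have length $|\bfn|-d+1$. For $w\in\mathcal W_{\bfn}$, define the position $\bfm(w)$ by
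\[
m_i(w):=1+\#\{\text{letters $i$ to the left of the star in $w$}\}.
\]

\begin{prop}
\label{words}
The expected value $\mathcal E_{\bfn}$ is the average of $C(\bfm(w))$ over all $w\in\mathcal W_{\bfn}$.
\end{prop}

\begin{proof}
Passing from a distribution to its cuts is an affine bijection from $\mathcal P_n$ onto the region $0\le x_1\le\dots\le x_{n-1}\le1$, so it preserves uniform measure. Sorting $n-1$ independent uniform points of $(0,1]$ also gives the uniform measure on this region, because its images under coordinate permutations tile the unit cube.

We can therefore generate a uniform $\bmu\in\mathcal P_{\bfn}$ and an independent uniform $T$ from $|\bfn|-d+1$ independent uniform points of $(0,1]$: for each $i$, there are $n_i-1$ points labeled $i$, which are the cuts of $\mu_i$, and there is one point labeled with a star, which is $T$. The points are almost surely distinct, and all their orderings are equally likely. Thus their labels, read from left to right, form a uniformly random word $w\in\mathcal W_{\bfn}$. By \eqref{Q} we have $Q_{\mu_i}(T)=m_i(w)$ for all $i$, so averaging Proposition \ref{quantile} over $\bmu$ gives $\mathcal E_{\bfn}=\E\,C(\bfm(w))$.
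\end{proof}

\subsection{The last letter}

Consider the last letter of a uniformly random $w\in\mathcal W_{\bfn}$.
\begin{itemize}
\item With probability $1/(|\bfn|-d+1)$ it is the star. Then $\bfm(w)=\bfn$, and the cost is $C(\bfn)$.
\item With probability $(n_i-1)/(|\bfn|-d+1)$ it is $i$. For $n_i>1$, deleting this letter is a bijection from the words ending in $i$ onto $\mathcal W_{\bfn-\bfe(i)}$, and it does not change $\bfm(w)$. By Proposition \ref{words}, the average cost of these words is $\mathcal E_{\bfn-\bfe(i)}$.
\end{itemize}
Adding the cases proves the main theorem.

\begin{theorem}[{\cite[Theorem 7]{e21}}]
\label{expval}
For every vector $\bfn$ of $d$ positive integers, the expected value of $\EMD_d$ on $\mathcal P_{\bfn}$ satisfies
\begin{equation}
\label{recursion}
\mathcal E_{\bfn}=\frac{\sum_{i=1}^d(n_i-1)\,\mathcal E_{\bfn-\bfe(i)}+C(\bfn)}{|\bfn|-d+1},
\end{equation}
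where the terms with $n_i=1$ are zero. This determines every $\mathcal E_{\bfn}$ by induction on $|\bfn|$. In particular, the expected value of $\EMD_d$ on $\mathcal P_n\times\dots\times\mathcal P_n$ is the number $\mathcal E_{(n^d)}$ computed by \eqref{recursion}.
\end{theorem}

\begin{example}
For $\bfn=(2,2)$, the six words
\[
{\star}12,\quad{\star}21,\quad1{\star}2,\quad2{\star}1,\quad12{\star},\quad21{\star}
\]
have costs $0,0,1,1,0,0$, so $\mathcal E_{(2,2)}=1/3$. For $\bfn=(2,2,2)$, the cost is $1$ when the star is in the second or third of the four places, and $0$ otherwise, so $\mathcal E_{(2,2,2)}=1/2$. Both values agree with those tabulated in \cite{e21}.
\end{example}

\section{Two further consequences}
\label{s:further}

\subsection{A nonrecursive formula}

In the proof of Proposition \ref{words}, the number of cuts to the left of $T$ is uniform on $\{0,\dots,|\bfn|-d\}$. Given this number, all subsets of that size of the $|\bfn|-d$ sampled cuts are equally likely to lie there. Counting the subsets with $m_i-1$ points labeled $i$ for each $i$, we obtain
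\[
\mathcal E_{\bfn}=\frac1{|\bfn|-d+1}\sum_{\bfm\in[n_1]\times\dots\times[n_d]}C(\bfm)\binom{|\bfn|-d}{|\bfm|-d}^{-1}\prod_{i=1}^d\binom{n_i-1}{m_i-1}.
\]
For $d=2$, this is equivalent to the double sum found in \cite[Section 6]{fv} by solving the recursion.

\subsection{Higher moments}

Let $\mathcal E^{(r)}_{\bfn}$ be the expected value of $(\EMD_d)^r$ on $\mathcal P_{\bfn}$, with $\mathcal E^{(0)}_{\bfn}=1$. For an integer $r\geq1$ and independent uniform points $T_1,\dots,T_r$, Proposition \ref{quantile} gives
\[
\EMD_d(\bmu)^r=\E\prod_{\ell=1}^rC\big(Q_{\mu_1}(T_\ell),\dots,Q_{\mu_d}(T_\ell)\big).
\]
As in Proposition \ref{words}, it follows that $\mathcal E^{(r)}_{\bfn}$ is the average, over words with $r$ stars, of the product of the costs at the stars. Deleting a final letter $i$ leaves this product unchanged, while deleting a final star removes one factor $C(\bfn)$. Hence
\[
\mathcal E^{(r)}_{\bfn}=\frac{\sum_{i=1}^d(n_i-1)\,\mathcal E^{(r)}_{\bfn-\bfe(i)}+r\,C(\bfn)\,\mathcal E^{(r-1)}_{\bfn}}{|\bfn|-d+r}.
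\]
For instance, $\mathcal E^{(2)}_{(2,2)}=1/6$ and $\mathcal E^{(2)}_{(3,3)}=17/45$, in agreement with the formula $(n-1)(7n-4)/(30n)$ of \cite[Theorem 2]{fv}.

\section{Proof of Proposition \ref{quantile}}
\label{s:proof}

\begin{proof}
For a random variable $X$ with distribution $\mu$ on some $[n]$, write $X^*:=Q_\mu(T)$, always with the same $T$. Recall that $X^*$ also has distribution $\mu$.

Let $X$ and $Y$ be two such variables, with any joint distribution. Since $|X-Y|$ counts the integers $k$ for which exactly one of $X\le k$ and $Y\le k$ holds, the triangle inequality gives
\[
\E|X-Y|=\sum_{k\ge1}\E\big|\mathbf 1_{X\le k}-\mathbf 1_{Y\le k}\big|\ \ge\ \sum_{k\ge1}\big|\PP(X\le k)-\PP(Y\le k)\big|.
\]
Replacing $(X,Y)$ by $(X^*,Y^*)$ leaves the right-hand side unchanged. It also makes the inequality an equality: each of the events $X^*\le k$ and $Y^*\le k$ says that $T$ lies in an initial segment of $(0,1]$, so one contains the other. Therefore
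\begin{equation}
\label{two}
\E|X-Y|\ge\E|X^*-Y^*|.
\end{equation}

Now let $(X_1,\dots,X_d)$ have any distribution in $\mathcal J_{\bmu}$. Let $Y$ be the first of its coordinates at which the minimum defining $C(X_1,\dots,X_d)$ is attained. Then
\[
\E\,C(X_1,\dots,X_d)=\sum_{j=1}^d\E|X_j-Y|\ \ge\ \sum_{j=1}^d\E|X_j^*-Y^*|\ \ge\ \E\,C(X_1^*,\dots,X_d^*),
\]
first by \eqref{two}, and then by \eqref{cost} with $a=Y^*$. The vector $(X_1^*,\dots,X_d^*)=(Q_{\mu_1}(T),\dots,Q_{\mu_d}(T))$ itself has marginals $\mu_1,\dots,\mu_d$, so it attains the minimum defining $\EMD_d(\bmu)$.
\end{proof}

\end{document}
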